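# How Far Closed Forms for Weighted Model Counting Extend: A Dichotomy for Families of Weight Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed form for Weighted First-Order Model Counting (WFOMC) in C² separates counting from weighting. It applies to every weight function $w(\mathbf k,\mathbf h)$ of the numbers of 1-types and 2-types. We determine how far this family can be enlarged. Take any set of real, isomorphism-invariant weight functions on multisets of ground atoms, in a finite language of any arity. Derive further weight functions by conditioning on background facts (where constants may be identified), multiplying, symmetrizing and taking linear combinations. We prove that exactly one of two cases occurs. In the first, all the original functions are signed sums of weights $w(\mathbf k,\mathbf h)$ over hidden labels from one finite set. Then, for any fixed number of factors, WFOMC in C² with cardinality constraints reduces in polynomial time to evaluations of the weight function. In the second, for every $\varepsilon>0$, some fixed number of factors forces $2^{n^{1-\varepsilon}}$ evaluations on domains of size $n$, and as many terms in any formula that separates counting from weighting. Two conditions, on matchings and on stars, distinguish the cases.

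## 1 Introduction

A first-order sentence describes exponentially many possible worlds, and probabilistic inference has to sum over them. The basic sum is the *weighted first-order model count*
$$\mathrm{WFOMC}(\Phi,W,n)=\sum_{\omega\models\Phi}W(\omega),$$
where $\omega$ ranges over interpretations with domain $[n]=\{1,\dots,n\}$. The pair $(\Phi,W)$ is *domain-liftable* if the sum is computable in time polynomial in $n$ (Van den Broeck 2011).

For C², the two-variable fragment with counting quantifiers, Malhotra and Serafini (2022) express this sum in the form
$$\sum_{\mathbf k,\mathbf h}F(\mathbf k,\mathbf h,\Phi)\,w(\mathbf k,\mathbf h).$$
The vectors $\mathbf k,\mathbf h$ count 1-types and 2-types, and $F$ does not depend on the weights. The table $w$ can therefore be arbitrary, which gives more than the usual symmetric weights.

Could a different statistic support a formula of this kind for an essentially different family of weight functions? We answer this question for families whose members can be multiplied and conditioned. Our results are the following.

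1. *A classification.* If formulas with polynomially many terms exist for every fixed number of factors, then the statistic can be taken to be $(\mathbf k,\mathbf h)$. One only has to add finitely many hidden labels, some of which anticommute.
2. *A gap.* For every other family, sufficiently many factors force $2^{n^{1-\varepsilon}}$ terms, and as many evaluations by any deterministic black-box procedure. This cannot be improved to $2^{\Omega(n)}$.
3. *An algorithm.* On the polynomial side, WFOMC is a linear combination of values of the weight function. The evaluation points and coefficients are computable in polynomial time without knowing the table $w$.

The scope of these statements needs some care. Weight functions are defined on multisets of atoms, with repetitions of unary atoms ignored, and conditioning may identify constants. The lower bound is unconditional, but it concerns a whole family accessed through evaluations. It does not say that each member is computationally hard.

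After the related work, Section 3 states the dichotomy. Sections 4, 5 and 6 prove the gap, the classification and the algorithm. One lemma is proved in the appendix.

## 2 Related Work

Beame et al. (2015) give a closed form for universally quantified FO². Kuželka (2021) proves that C² with cardinality constraints is domain-liftable. Malhotra and Serafini (2022) give a combinatorial treatment and introduce the weights $w(\mathbf k,\mathbf h)$.

Later work adds an axiom on one relation: a tree (van Bremen and Kuželka 2023), a linear order (Tóth and Kuželka 2023), or acyclicity or connectivity (Malhotra, Bizzaro and Serafini 2025). Such axioms need not combine. Kuang et al. (2025) show that two linear orders, or two acyclic relations, give $\#\mathrm P_1$-hard problems. These results treat particular axioms, whereas we classify arbitrary families under repeated combination. Our theorem does not subsume the algorithms for a single order, acyclicity or connectivity axiom.

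The closest mathematical work characterizes partition functions (Freedman, Lovász and Schrijver 2007). Draisma et al. (2012) characterize vertex models by multiplicativity and the vanishing of alternating sums. Our condition (M) and identity (2) generalize their sums, and our passage to a polynomial ring follows their method. Regts and Sevenster (2018) introduce mixed partition functions, which have anticommuting states. Whistler (2026) proves that these are exactly the normalized graph parameters of exponentially bounded edge-connection rank. Those theorems describe single multiplicative parameters. We assume neither multiplicativity nor finite rank, since an arbitrary $w(\mathbf k,\mathbf h)$ has neither.

Several tools are borrowed. Hooks of partitions and leading-term reductions come from algebras with polynomial identities (Latyshev 1972; Amitsur and Regev 1982). Lemma 3 is the classical lower-bound argument for cubature (Stroud 1960). That nonzero symmetric ideals contain Vandermonde products appears in Nagpal and Snowden (2020). The appendix adapts Hilbert's finiteness argument.

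## 3 Families of Weight Functions

Let $\mathcal L$ be a finite relational language with arities between $1$ and $m$. Constants are positive integers. A *bag* over $[n]$ is a finite multiset of ground atoms over $[n]$. We identify an interpretation with the bag of its true atoms.

Bags are the monomials of the complex polynomial ring $R_n$ whose indeterminates are the ground atoms. Multiplication is multiset union. Every map of constants induces a ring homomorphism.

**Definition 1.** A *weight function* $W$ assigns, for each $n$, a real number to every bag over $[n]$. It is invariant under permutations of $[n]$ and under repetition of a unary atom. A *conditioning* of $W$ is a function
$$G\longmapsto W\big(H\cdot g(G)\big)$$
on bags over $[n]$, where $g:[n]\to[n']$ is any map and $H$ is a bag over $[n']$. All these functions are extended linearly to $R_n$.

Thus a conditioning places the $n$ individuals inside a background world $H$.

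Let $\mathcal L_j$ consist of $j$ disjoint copies of $\mathcal L$, and write its bags as $G=(G_1,\dots,G_j)$.

**Definition 2.** For a set $\mathcal W$ of weight functions, $\mathcal W_j(n)$ is the real span of the functions
$$G\longmapsto\sum_{\sigma\in S_n}\ \prod_{i=1}^{j}C_i(\sigma G_{c_i}),$$
where $c_i\in[j]$ and each $C_i$ is a conditioning of a member of $\mathcal W$. We measure this space in two ways.

- $T_j(n)$ is the dimension of its restriction to interpretations.
- $Q_j(n)$ is the least number of evaluations on bags over $[n]$ with which a deterministic adaptive procedure can determine $\mathrm{WFOMC}(\top,U,n)$ for every $U\in\mathcal W_j(n)$.

Equivalently, $T_j(n)$ is the least number of terms in a formula $U(\omega)=\sum_sF(s,\omega)\,w_U(s)$ with $F$ independent of $U$. This is what we mean by separating counting from weighting.

### Closed forms

We use the usual sign convention for $\mathbb Z/2$-graded spaces: exchanging two odd factors changes the sign. Symmetric powers and permutations of tensor factors follow this convention. Let
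$$A=A(d,\ell)=\mathbb C^d\otimes\Lambda(\theta_1,\dots,\theta_\ell).$$
Here $\mathbb C^d$ has orthogonal idempotents $e_1,\dots,e_d$, and the $\theta_i$ are odd and anticommute. The basis elements $e_i\theta_{i_1}\cdots\theta_{i_p}$ are the *hidden labels*.

For a word $u\in[n]^N$, let $\iota_u:A^{\otimes N}\to A^{\otimes n}$ be the algebra homomorphism that puts the $i$-th factor in place $u_i$, multiplying factors that meet.

For each predicate $P$ of arity $a$ and each basis tensor $b$ of $A^{\otimes a}$, take an indeterminate $r_{P,b}$ with the parity of $b$. These generate a free supercommutative algebra $B$. The elements $\xi_P=\sum_b r_{P,b}\otimes b$ are even, so
$$\varphi:R_n\to B\otimes A^{\otimes n},\qquad P(u)\mapsto\iota_u(\xi_P)$$
defines a ring homomorphism. Compose it with the quotient map $A^{\otimes n}\to\mathrm{Sym}^n(A)$, written $b_1\otimes\dots\otimes b_n\mapsto s_{b_1}\cdots s_{b_n}$. This gives
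$$Z(G)=\sum_{\mathbf k,\mathbf h}F(\mathbf k,\mathbf h,G)\,r^{\mathbf h}s^{\mathbf k}.$$

The integer $F(\mathbf k,\mathbf h,G)$ is a signed count of labellings, in which $\mathbf k$ counts labelled elements and $\mathbf h$ counts labelled atoms. For $\ell=0$ it is the number of $d$-colourings of $[n]$ with these statistics. Only polynomially many pairs $(\mathbf k,\mathbf h)$ occur for interpretations.

**Definition 3.** $W$ has a *closed form over $A$* if for each $n$ there is a table $w$ such that, for all bags $G$ over $[n]$,
$$W(G)=\sum_{\mathbf k,\mathbf h}F(\mathbf k,\mathbf h,G)\,w(\mathbf k,\mathbf h).$$

Let $\mathfrak a_n\subseteq R_n$ be the common kernel of all conditionings of members of $\mathcal W$. It is an ideal, and every map $[n]\to[n']$ sends $\mathfrak a_n$ into $\mathfrak a_{n'}$. Inclusions have retractions, so $\mathfrak a=\bigcup_n\mathfrak a_n$ satisfies $\mathfrak a\cap R_n=\mathfrak a_n$.

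**Lemma 1.** *An $S_n$-invariant functional on $R_n$ has a closed form over $A$ if and only if it vanishes on $\ker\varphi$. All members of $\mathcal W$ have closed forms over $A$ if and only if $\ker\varphi\subseteq\mathfrak a_n$ for all $n$. In that case all members of $\mathcal W_j(n)$ have closed forms over $A^{\otimes j}\cong A(d^j,j\ell)$.*

*Proof.* Having a closed form means vanishing on $\ker Z$. The map $\varphi$ is $S_n$-equivariant, and the quotient map is injective on invariants. Hence $Z(f)=0$ exactly when $\varphi$ kills the $S_n$-average of $f$. This proves the first assertion.

The second follows from $\varphi(H\cdot g(f))=\varphi(H)\,\iota_g(\varphi(f))$ and the fact that $W$ is one of its own conditionings.

For the third, a product of conditionings factors through the homomorphism $G\mapsto\bigotimes_i\varphi(G_{c_i})$. This homomorphism is obtained from the map $\varphi$ for $\mathcal L_j$ and $A^{\otimes j}$ by substituting for the indeterminates $r$. The product and its symmetrization therefore vanish on the kernel of that map. ∎

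### Matchings and stars

A *position* $\kappa$ is a predicate $P$ together with one of its argument places. Write $P(u;\mathbf y)$ for the atom with $u$ in that place and the tuple $\mathbf y$ in the other places.

Let $M_E$ be the vector space whose basis is the words $u_1\cdots u_E$ of constants. A *filling* is a linear map $u\mapsto\prod_iP(u_i;\mathbf y_i)$, for fixed tuples $\mathbf y_i$. Define
$$N^\kappa_E=\{f\in M_E:\text{ every filling of }f\text{ lies in }\mathfrak a\}.$$
Since $\mathfrak a$ is stable under substitution, it suffices to test one filling by distinct fresh constants. The spaces $N^\kappa_E$ are stable under permuting places, substituting constants and appending words.

We identify homogeneous polynomials in $x_1,x_2,\dots$ with symmetric elements of the spaces $M_E$. The monomial $x_{u_1}\cdots x_{u_E}$ corresponds to the average of the rearrangements of $u$. Consider two conditions on $\kappa$.

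- **(M)** For some $k$, a nonzero linear combination of the rearrangements of $12\cdots k$ lies in $N^\kappa_k$.
- **(S)** For some $D$, a nonzero homogeneous polynomial of degree $D$ lies in $N^\kappa_D$.

For a binary predicate, (M) is a linear relation among perfect matchings. Condition (S) is a linear relation among star forests whose leaves have been symmetrized. Unary predicates always satisfy both, through $12-21$ and $x_1^2x_2-x_1x_2^2$.

A *cardinality constraint* $\rho$ will mean a condition on $n$ and the cardinalities of the predicates that is decidable in time polynomial in $n$.

**Theorem 1 (Dichotomy).** *For every set $\mathcal W$ of weight functions for $\mathcal L$, exactly one of the following holds.*

*(a) All members of $\mathcal W$ have closed forms over one algebra $A(d,\ell)$.*

*(b) For every $\varepsilon>0$ there is $j$ such that $T_j(n)\ge Q_j(n)\ge 2^{n^{1-\varepsilon}}$ for all large $n$.*

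*Case (a) holds if and only if every position satisfies (M) and (S). In that case every $T_j$ is polynomially bounded. Moreover, for each fixed $j$, C² sentence $\Phi$ of $\mathcal L_j$ and cardinality constraint $\rho$, an algorithm running in time polynomial in $n$ outputs bags $G^{(i)}$ and rationals $\gamma_i$ such that*
$$\mathrm{WFOMC}(\Phi\wedge\rho,U,n)=\sum_i\gamma_i\,U(G^{(i)})\qquad\text{for all }U\in\mathcal W_j(n).\tag{1}$$

In particular, in case (a), a rational-valued derived weight function that can be evaluated on bags in polynomial time is domain-liftable.

**Example 1.** Introduce a predicate for each 1-type and 2-type, and define it in $\Phi$. The weights $w(\mathbf k,\mathbf h)$ become functions of the number of atoms of each predicate, with unary atoms counted once. Binary positions satisfy (M) through $12-21$ and (S) through $x_1-x_2$.

**Example 2.** Take odd generators $\theta,\eta$ and specialize the image of $P(u,v)$ to $1+\theta_u(\eta_u-\eta_v)$. A bag with Laplacian $L$ is sent to $\exp\sum_{u,v}L_{uv}\theta_u\eta_v$. The coefficient of $\prod_{u\ne v}\theta_u\eta_u$ is the principal minor of $L$ that omits $v$. By the matrix-tree theorem, the sum of these minors counts spanning arborescences. On bags with $n-1$ atoms it is the indicator of being a rooted tree. This axiom is therefore in case (a).

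**Example 3.** Let $W$ be any extension to bags of the indicator of strict linear orders, of acyclicity or of transitivity. Put $n=2k$. Let $G_\sigma$ order $[k]$ according to $\sigma$. Let $H_\tau$ contain those atoms of the order
$$\tau(1)<k+1<\tau(2)<k+2<\cdots$$
that mention a constant outside $[k]$. The matrix $W(G_\sigma H_\tau)$ is the identity matrix of size $k!$. A closed form would factor it through the span of the $\varphi(G_\sigma)$, which has dimension $2^{O(n)}$. These axioms are therefore in case (b).

### Two facts from algebra

The group algebra $\mathbb C[S_E]$ is a direct sum of simple blocks indexed by the partitions of $E$. Let $I_\ell(E)$ be the sum of the blocks whose diagram contains the $\ell\times\ell$ square. By the branching rule, a block $\lambda$ of $\mathbb C[S_k]$ generates in $\mathbb C[S_E]$ the sum of the blocks $\mu\supseteq\lambda$. Let $V_\ell$ be the graded space with $\ell$ even and $\ell$ odd basis vectors.

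**Fact 1** (Sergeev 1984; Berele and Regev 1987). The action of $\mathbb C[S_E]$ on $V_\ell^{\otimes E}$ has kernel $I_{\ell+1}(E)$. Its image is the algebra of even $\mathfrak{gl}(\ell|\ell)$-endomorphisms. A primitive idempotent whose shape $\mu$ has at most $\ell$ rows projects onto a simple module of highest weight $(\mu\,|\,0)$.

**Fact 2** (Kleitman and Lovász; see Lovász 1994). The ideal of the set of points of $\mathbb C^n$ with at most $\ell$ distinct coordinates is generated by the Vandermonde products $\prod_{p<q}(x_{v_p}-x_{v_q})$ in $\ell+1$ of the variables.

**Lemma 2.** *If $\kappa$ satisfies (M), then for all large $\ell$ we have $I_{\ell+1}(E)\,M_E\subseteq N_E^\kappa$ for every $E$. If $\kappa$ satisfies (S), then for all large $\ell$ every Vandermonde product in $\ell+1$ variables lies in $N^\kappa$.*

*Proof.* The relations among the rearrangements of $12\cdots k$ are stable under permuting places and permuting constants. They form a nonzero two-sided ideal of $\mathbb C[S_k]$, which contains a block $\lambda$. By substitution and appending, this block annihilates $M_E/N_E^\kappa$ for $E\ge k$. The branching rule gives the first assertion for $\ell+1\ge k$.

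The polynomials in $N^\kappa$ span an ideal stable under permutations of the variables. Let $f(x_1,\dots,x_b)\neq0$ belong to it and have degree $D$. Choose a monomial $\prod_i x_i^{a_i}$ of $f$. For each $i$, multiply $f$ by $D$ fresh variables carrying the exponents in $\{0,\dots,D\}\setminus\{a_i\}$, and antisymmetrize over these variables together with $x_i$.

Every other monomial of $f$ acquires a repeated exponent in some group and vanishes. What remains is a nonzero multiple of a product of Vandermonde products on disjoint sets. It divides the Vandermonde product on any set containing their union. ∎

## 4 Lower Bounds for Matchings and Stars

**Lemma 3.** *$Q_j(n)\le T_j(n)\le Q_{2j}(n)$.*

*Proof.* Some $T_j(n)$ interpretations determine the values on all the others. This gives the first inequality.

For the second, run a procedure for $\mathcal W_{2j}(n)$ on the zero function, and let $G^{(1)},\dots,G^{(q)}$ be its queries. Any member of the space that vanishes on them must have sum zero. So the sum is a linear combination of these $q$ evaluations.

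If $U,U'\in\mathcal W_j(n)$, then $UU'$ belongs to $\mathcal W_{2j}(n)$, as a function that ignores the last $j$ copies. Indeed, in the double sum over permutations, write the second permutation as $\pi\sigma$ and absorb $\pi$ into the conditionings. Consequently
$$\sum_\omega U(\omega)U'(\omega)=\sum_{i=1}^q\gamma_i\,U(G^{(i)})\,U'(G^{(i)})$$
for suitable $\gamma_i$. The left side is a real Gram form of rank $T_j(n)$. The right side has rank at most $q$. ∎

Let $X_n\subseteq R_n/\mathfrak a_n$ be the $S_n$-module spanned by the interpretations. The *length* of a module is its number of irreducible summands.

**Lemma 4.** *$T_{2j}(n)$ is at least the length of $X_n^{\otimes j}$, and at least $(\dim X_n)^{2j}/n!$.*

*Proof.* The conditionings span the dual of $X_n$. Taking $c_i=i$ in Definition 2 therefore produces all invariant functionals on $X_n^{\otimes 2j}$. Irreducible $S_n$-modules are self-dual, so $T_{2j}(n)\ge\sum_\mu a_\mu^2$, where the $a_\mu$ are the multiplicities in $X_n^{\otimes j}$. The first bound follows. The second follows from Cauchy–Schwarz, because the squared dimensions of the irreducibles sum to $n!$. ∎

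**Theorem 2.** *If some position fails (M) or (S), then case (b) holds.*

*Proof.* By Lemma 3 it suffices to prove the lower bound for $T$, since doubling the number of factors transfers it to $Q$. A failing position is not unary, so its fillings by distinct fresh constants are interpretations.

Suppose (M) fails at some position. Then $\dim X_n\ge\lfloor n/m\rfloor!$, and Lemma 4 gives $T_{2m}(n)\ge n^{n-o(n)}$.

Now suppose that (M) holds everywhere and (S) fails at a position of arity $a\ge2$. Choose $\ell\ge1$ so that the first assertion of Lemma 2 holds for all positions. Fix $j$. For an integer $p$, put $b=p^j+1$ and $D=p^{j+1}$. Reserve $b$ constants as *centres*. For each of the $j$ copies of the language, reserve $D$ tuples of $a-1$ *leaves*, with all reserved constants distinct. This fits into $[n]$ with $p=\Theta(n^{1/(j+1)})$.

*Many invariant vectors.* Since (S) fails, filling with these tuples embeds $\mathrm{Sym}^D(\mathbb C^b)^{\otimes j}$ in $X_n^{\otimes j}$. Let $Y_0$ be the image of its $S_b$-invariants. The dimension of $Y_0$ is the number of multisets of $b$ vectors in $\mathbb N^j$ with sum $(D,\dots,D)$.

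Every subset of $[p]^j$ gives such a multiset, after adding one balancing vector and some zero vectors. Each multiset arises from at most $b$ subsets. Hence
$$\dim Y_0\ge 2^{p^j}/b.$$
The space $Y_0$ is fixed pointwise by the group $\mathcal H$ that independently permutes the centres, the unused constants, and the leaf tuples of each copy.

*Few invariant vectors per summand.* Partition $[n]$ into classes: the centres, the unused constants, and the $D$ leaves belonging to each copy and argument place. The number $\beta$ of classes does not depend on $n$. Let $Y_1$ be the module generated by $Y_0$ under the permutations that preserve each class.

Permutations of the first two classes act trivially on $Y_1$. In every interpretation involved, the constants of a leaf class occur once each, all at one position of one copy. Permuting them rearranges a word that is being filled. By Lemma 2, the ideal $I_{\ell+1}(D)$ of that class annihilates $Y_1$. By Fact 1, every irreducible summand of $Y_1$ is therefore an outer tensor product of modules occurring in tensor powers of $V_\ell$.

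The $S_n$-module $Y$ generated by $Y_1$ is a quotient of the induced module. So every irreducible summand of $Y$ occurs in $V^{\otimes n}$, where $V=V_\ell^{\oplus\beta}$. The $\mathcal H$-invariants of $V^{\otimes n}$ form the space
$$\mathrm{Sym}^{b}(V)\otimes\mathrm{Sym}^{D}\big(V^{\otimes(a-1)}\big)^{\otimes j}\otimes\mathrm{Sym}^{\,n-b-j(a-1)D}(V),$$
whose dimension is $n^{O(1)}$.

It follows that the length of $Y$ is at least $\dim Y_0/n^{O(1)}$. Lemma 4 gives $T_{2j}(n)\ge2^{\Omega(n^{j/(j+1)})}$. Choose $j$ with $1/(j+1)<\varepsilon$. ∎

**Example 4.** The bound cannot be replaced by $2^{\Omega(n)}$. For one binary predicate, let $\mathcal W$ consist of the weight functions that vanish if some out-degree exceeds one, and otherwise depend only on the multiset of in-degrees.

Condition (S) fails at the second position. To see this, let the background give centre $i$ another $i(D+1)$ incoming edges from fresh constants. Different monomials of degree $D$ then give different multisets of in-degrees.

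Each generator of $\mathcal W_j(n)$ depends only on a multiset of degree vectors in $\mathbb N^{2j}$ whose entries sum to at most $2jn$. Such a multiset has $O(n^{2j/(2j+1)})$ distinct vectors, each described with its multiplicity in $O(\log n)$ bits. Thus $T_j(n)=2^{o(n)}$ for every $j$.

## 5 Closed Forms for the Remaining Families

We first treat one position. All words in this section are over $[n]$, and $M_E$ and $N_E^\kappa$ are restricted accordingly.

**Lemma 5.** *Let $\kappa$ satisfy both conclusions of Lemma 2 with parameter $\ell\geq1$, and put $A_0=A(\ell^\ell,\ell)$. If $f=\sum_uf_u\,u\in M_E$ satisfies $\sum_uf_u\,\iota_u=0$ on $A_0^{\otimes E}$, then $f\in N_E^\kappa$.*

*Proof.* Let $\mathcal S=\mathrm{Sym}(\mathbb C^n\otimes V_\ell)$. Its generators $x_{v,t}$, for $v\in[n]$ and $t\in[2\ell]$, are even when $t\le\ell$ and odd otherwise. Its component of degree $E$ is the space of coinvariants $(M_E\otimes V_\ell^{\otimes E})_{S_E}$. For the basis tensor $b_{\mathbf t}$ of $V_\ell^{\otimes E}$, the class of $f\otimes b_{\mathbf t}$ is
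$$p_{\mathbf t}=\sum_uf_u\,x_{u_1,t_1}\cdots x_{u_E,t_E}.$$

Index the idempotents of $A_0$ by $\mathbf i\in[\ell]^\ell$. For arbitrary complex numbers $y_{t,i}$, put
$$z_t=\sum_{\mathbf i}y_{t,i_t}\,e_{\mathbf i},\qquad z_{\ell+t}=\theta_t\qquad(t\le\ell).$$
Apply the hypothesis to $z_{t_1}\otimes\dots\otimes z_{t_E}$, and take the component at $e_{\mathbf i(1)}\otimes\dots\otimes e_{\mathbf i(n)}$. We find that $p_{\mathbf t}$ vanishes under the substitution $x_{v,t}\mapsto y_{t,\mathbf i(v)_t}$ for $t\le\ell$, with the odd variables left free.

These substitutions give all assignments in which each even column $(x_{v,t})_{v\in[n]}$ takes at most $\ell$ values. The ideal of a product of algebraic sets is the sum of their ideals. Applying Fact 2 to the coefficient of each odd monomial, we conclude that $p_{\mathbf t}$ lies in the ideal generated by Vandermonde products in $\ell+1$ variables of one even column.

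Such a product, multiplied by a monomial, lies in the image of $N^\kappa_E\otimes V_\ell^{\otimes E}$. This is because $N^\kappa$ contains the Vandermonde product and is stable under appending words. Writing $\bar M=M_E/N_E^\kappa$, we have shown that
$$\bar f\otimes y=0\quad\text{in }(\bar M\otimes V_\ell^{\otimes E})_{S_E}\quad\text{for every }y\in V_\ell^{\otimes E}.$$

By Lemma 2 and Fact 1, every irreducible summand of $\bar M$ occurs in $V_\ell^{\otimes E}$, and hence in its dual. If $\bar f\neq0$, some equivariant map $\bar M\to(V_\ell^{\otimes E})^*$ is nonzero on $\bar f$. It defines an invariant functional that is nonzero on some $\bar f\otimes y$, a contradiction. ∎

**Theorem 3.** *If every position satisfies (M) and (S), then case (a) holds.*

*Proof.* Choose $\ell$ for all positions at once, and let $A=\bigotimes_\kappa A_0$, with one factor for each position. This algebra is of the form $A(d,\ell')$. By Lemma 1 it suffices to prove $\ker\varphi\subseteq\mathfrak a_n$.

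The kernel is homogeneous in each predicate. Let $f\in\ker\varphi$ have degree $E_P$ in $P$. Listing the arguments of its atoms gives $N$ places, and
$$M_N=\bigotimes_{\kappa}M_{E_{P(\kappa)}},$$
where $P(\kappa)$ is the predicate of $\kappa$. The group $\Gamma=\prod_PS_{E_P}$ permutes atoms with the same predicate. By averaging, choose a $\Gamma$-invariant $\tilde f=\sum_u\tilde f_u\,u\in M_N$ that represents $f$.

The map $L=\sum_u\tilde f_u\,\iota_u:A^{\otimes N}\to A^{\otimes n}$ satisfies $L\circ\gamma=L$ for all $\gamma\in\Gamma$. Moreover,
$$0=\varphi(f)=(1\otimes L)\Big(\bigotimes_P\xi_P^{\otimes E_P}\Big).$$
Expand the last tensor in the monomials of $B$. Its coefficients are the signed orbit sums of basis tensors, so they span $(A^{\otimes N})^\Gamma$. Hence $L$ vanishes on the invariants, and averaging gives $L=0$.

Now restrict $L$ to tensors in which every place of position $\kappa$ carries an element of the $\kappa$-th factor of $A$. After a fixed reordering of factors, $\iota_u$ restricts to $\bigotimes_\kappa\iota_{u|\kappa}$, where $u|\kappa$ is the subword at position $\kappa$. Therefore $\tilde f$ lies in the kernel of the tensor product of the linear maps $u\mapsto\iota_u$, one for each position.

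The kernel of a tensor product is the sum of the subspaces obtained by replacing one factor by its kernel. By Lemma 5, $\tilde f$ is thus a sum of tensors with one factor in some $N^\kappa$ and words in all other factors. Each of them represents a filling of an element of $N^\kappa$, multiplied by a bag. Hence $f\in\mathfrak a_n$. ∎

The argument also tells us when fresh unary predicates and a table $w(\mathbf k,\mathbf h)$ suffice, without anticommuting labels.

**Corollary 1.** *All members of $\mathcal W$ have closed forms over some $A(d,0)$ if and only if every position satisfies (S) and, for some $k$, the alternating sum of the rearrangements of $12\cdots k$ lies in $N_k^\kappa$.*

*Proof.* Under these conditions the summands of $M_E/N_E^\kappa$ have fewer than $k$ rows. By classical Schur–Weyl duality they occur in $(\mathbb C^\ell)^{\otimes E}$ for $\ell\ge k$. The two preceding proofs then apply without the odd generators.

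Conversely, alternating $d+1$ factors annihilates $(\mathbb C^d)^{\otimes(d+1)}$, so Lemma 1 gives the alternating relation. Lemma 1 also bounds every $T_j$ polynomially, so (S) holds by Theorem 2. ∎

## 6 WFOMC for Weight Functions with a Closed Form

Fix a language, an algebra $A=A(d,\ell)$, a C² sentence $\Phi$ and a cardinality constraint $\rho$. Put $\Omega=\sum_{\omega\models\Phi\wedge\rho}\omega\in R_n$. We first compute $Z(\Omega)$, and then express it through polynomially many bags.

**Lemma 6.** *$Z(\Omega)$ is computable in time polynomial in $n$.*

*Proof.* Write all quantifiers in the form $\exists^{\ge c}$. Every quantified subformula has at most one free variable, and we regard it as a property of one element. A *profile* consists of a 1-type and a truth value for each such property. Give each property a counter that saturates at the largest threshold. The counter vectors form a finite commutative monoid. Let $A'$ be the tensor product of its monoid algebra with the algebra of functions on profiles.

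Whether $v\neq u$ is a witness for $u$ depends only on their profiles and on the true atoms whose set of arguments is $\{u,v\}$. For each nonempty $J\subseteq[n]$ with $|J|\le\max(m,2)$, define an even element $p_J\in B\otimes(A\otimes A')^{\otimes n}$ as follows.

- If $|J|=1$, sum over profiles. The summand is $\varphi$ of the profile's true atoms, times its idempotent, times the counter increments for the element as its own witness.
- If $|J|=2$, sum over the two profiles and the sets $\tau$ of atoms with argument set $J$. The summand is $\varphi(\tau)$, times the two idempotents, times the two witness increments.
- If $|J|>2$, sum $\varphi(\tau)$ over the sets $\tau$ of atoms with argument set $J$.

Let $\epsilon:A'\to\mathbb C$ be $1$ on a profile and counter vector if the profile's truth values agree with the counters and make $\Phi$ true, and $0$ otherwise. By induction on quantifier depth, each interpretation has exactly one assignment of profiles that agrees with its counters. Applying $\epsilon$ at every element of $\prod_Jp_J$ therefore gives $\sum_{\omega\models\Phi}\varphi(\omega)$. The constraint $\rho$ selects certain degrees in the indeterminates $r$.

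It remains to compute the image of $\prod_Jp_J$ in $B\otimes\mathrm{Sym}^n(A\otimes A')$. The relevant part of this space has polynomial dimension. For a fixed size of $J$, the power sums $\pi_i=\sum_Jp_J^{\,i}$ are $S_n$-invariant, so multiplication by them acts on this space. Their matrices are computed in polynomial time by choosing one representative basis tensor for each monomial and summing over $J$.

Let $x_i$ be the product of a given vector $x_0$ with the $i$-th elementary symmetric polynomial in these commuting elements $p_J$. Newton's identities give
$$i\,x_i=\sum_{l=1}^{i}(-1)^{l-1}\pi_l\,x_{i-l}.$$
The last $x_i$ is $x_0\prod_Jp_J$. We start from the image of $1$ and treat the sizes of $J$ in turn. All these vectors have integer coefficients of polynomial bit length. ∎

List the atoms of a bag in some order. A constant is *live* at step $i$ if it occurs at some step $\le i$ and at some step $\ge i$. The *width* of the bag is the minimum, over all orders, of the largest number of simultaneously live constants.

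**Lemma 7.** *There is $t$, depending only on $A$ and the language, such that $Z(G)$ is a linear combination of values $Z(G')$ for every bag $G$. The bags $G'$ have width at most $t$, the same domain as $G$ and the same number of atoms.*

The proof is in the appendix.

**Theorem 4.** *In time polynomial in $n$ one can compute bags $G^{(i)}$ and rationals $\gamma_i$ with $Z(\Omega)=\sum_i\gamma_iZ(G^{(i)})$.*

*Proof.* For $n<t$, list all models. Otherwise consider programs with $t$ registers, initially holding distinct constants. An instruction either adds an atom on the constants in the registers, or retires one of these constants and replaces it by a fresh one.

Up to isomorphism, every bag over $[n]$ of width at most $t$ is produced by a program with exactly $n-t$ retirements. Indeed, process its atoms in order and use untouched registers first. When another register is needed, retire a constant that is no longer live. Add the remaining isolated constants at the end.

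The *state* of a program is the image of its bag under $\varphi$, with the retired factors symmetrized. It lies in $B\otimes A^{\otimes t}\otimes\mathrm{Sym}(A)$, and every instruction acts linearly on states.

For each number of retirements up to $n-t$, and each number of atoms up to the number of ground atoms, keep programs whose states form a basis of the span of all reachable states. These are obtained by extending the programs already kept by one instruction and applying Gaussian elimination, as for weighted automata (Tzeng 1992). The spaces have polynomial dimension. The retained vectors are states of actual programs, so their coefficients have polynomial bit length.

Symmetrizing the last $t$ factors gives the values of $Z$. By Lemma 7 these values span $Z(\Omega)$, which Lemma 6 computes. The resulting linear system has integer entries, so a rational solution can be found in polynomial time. ∎

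*Proof of Theorem 1.* By Theorems 2 and 3, case (a) holds if all positions satisfy (M) and (S), and case (b) holds otherwise. In case (a), Lemma 1 gives closed forms over $A^{\otimes j}$ for all of $\mathcal W_j(n)$. So $T_j$ is polynomially bounded, which excludes (b). Finally, apply Theorem 4 to $\mathcal L_j$ and $A^{\otimes j}$. Every $U\in\mathcal W_j(n)$ factors linearly through $Z$, and (1) follows. ∎

## 7 Conclusion

Under products and conditioning, three properties of a family of weight functions coincide: formulas with polynomially many terms, polynomial-time black-box WFOMC in C², and a closed form in $(\mathbf k,\mathbf h)$ with finitely many hidden labels. Every other family needs nearly exponentially many terms and evaluations once enough factors are allowed. The obstruction always appears on matchings or on stars.

We have not bounded the exponents of the algorithm explicitly. We also leave open whether a similar classification holds when conditioning cannot identify constants.

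## References

- Amitsur, S. A.; Regev, A. 1982. PI-algebras and their cocharacters. *J. Algebra* 78.
- Beame, P.; Van den Broeck, G.; Gribkoff, E.; Suciu, D. 2015. Symmetric weighted first-order model counting. *PODS*.
- Berele, A.; Regev, A. 1987. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Adv. Math.* 64.
- Brundan, J. 2003. Kazhdan–Lusztig polynomials and character formulae for the Lie superalgebra $\mathfrak{gl}(m|n)$. *J. Amer. Math. Soc.* 16.
- Draisma, J.; Gijswijt, D.; Lovász, L.; Regts, G.; Schrijver, A. 2012. Characterizing partition functions of the vertex model. *J. Algebra* 350.
- Freedman, M.; Lovász, L.; Schrijver, A. 2007. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. Amer. Math. Soc.* 20.
- Kac, V. 1978. Representations of classical Lie superalgebras. *Lecture Notes in Math.* 676.
- Kuang, Q.; Kůla, V.; Kuželka, O.; Wang, Y.; Wang, Y. 2025. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515.
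- Kuželka, O. 2021. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR* 70.
- Latyshev, V. N. 1972. On Regev's theorem on identities in a tensor product of PI-algebras. *Uspekhi Mat. Nauk* 27.
- Lovász, L. 1994. Stable sets and polynomials. *Discrete Math.* 124.
- Malhotra, S.; Bizzaro, D.; Serafini, L. 2025. Lifted inference beyond first-order logic. *Artificial Intelligence*.
- Malhotra, S.; Serafini, L. 2022. Weighted model counting in FO² with cardinality constraints and counting quantifiers: a closed form formula. *AAAI*.
- Nagpal, R.; Snowden, A. 2020. Symmetric subvarieties of infinite affine space. arXiv preprint.
- Regts, G.; Sevenster, B. 2018. Mixed partition functions and exponentially bounded edge-connection rank. arXiv:1807.04494.
- Sergeev, A. N. 1984. The tensor algebra of the identity representation as a module over the Lie superalgebras $\mathfrak{gl}(n,m)$ and $Q(n)$. *Mat. Sbornik* 123.
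- Stroud, A. H. 1960. Quadrature methods for functions of more than one variable. *Ann. New York Acad. Sci.* 86.
- Tóth, J.; Kuželka, O. 2023. Lifted inference with linear order axiom. *AAAI*.
- Tzeng, W.-G. 1992. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM J. Comput.* 21.
- van Bremen, T.; Kuželka, O. 2023. Lifted inference with tree axioms. *Artificial Intelligence* 324.
- Van den Broeck, G. 2011. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*.
- Whistler, W. 2026. Mixed partition functions are exactly the graph parameters of exponentially bounded edge-connection rank. arXiv:2607.27198.

## Appendix: Bags of Bounded Width

We use one further result. Put $\mathfrak g=\mathfrak{gl}(\ell|\ell)$. All module maps below are even.

**Fact 3** (Kac 1978; see also Brundan 2003). A finite-dimensional simple $\mathfrak g$-module of highest weight $(\mu\,|\,\nu)$ is called *typical* if $\mu_i+\nu_{i'}+\ell+1-i-i'\neq0$ for all $i,i'\in[\ell]$. Typical modules are projective among the finite-dimensional modules on which the diagonal matrices act semisimply.

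Fix finitely many kinds of nodes. Each kind is either a *source*, with a positive number of ordered out-ports, or a *sink*, with a positive number of ordered in-ports. A *network* is a list of nodes with a bijection from out-ports to in-ports, whose pairs are called *wires*.

For a list with $N$ ports of each sort, the networks form a basis of $\mathbb C[S_N]$. Let $\mathrm{Iso}$ be the span of the differences of networks related by permuting nodes of the same kind. The *cutwidth* of a network is the minimum, over orders of its nodes, of the largest number of wires crossing a gap.

**Lemma 8.** *For every $\ell\ge0$ there is $t_\ell$ such that, for every list of nodes, the networks of cutwidth at most $t_\ell$ span $\mathbb C[S_N]$ modulo $I_{\ell+1}(N)+\mathrm{Iso}$.*

*Proof.* We use induction on $\ell$. For $\ell=0$ we have $I_1(N)=\mathbb C[S_N]$ unless the network is empty. For $\ell\ge1$ it suffices to treat elements of $I_\ell(N)$.

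Put $s=\ell^2$ and $V=V_\ell$. Let $e\in\mathbb C[S_s]$ be a primitive idempotent of square shape, and let $K=eV^{\otimes s}$. By Fact 1, $K$ is simple of highest weight $(\ell,\dots,\ell\,|\,0)$. Since $2\ell+1-i-i'>0$, it is projective by Fact 3.

*Open networks.* An open network has $s$ additional out-ports, its *entries*, and $s$ additional in-ports, its *exits*. Open networks are composed by joining exits to entries. The *closure* joins the exits of a network to its own entries, and is declared zero if a loop without nodes arises.

On $V$, closure is the partial supertrace, because $V$ has superdimension zero. By Fact 1 it sends $I_{\ell+1}(N+s)$ into $I_{\ell+1}(N)$. It also preserves $\mathrm{Iso}$.

The ideal $I_\ell(N)$ is spanned by the elements $\sigma e\tau$, which are networks with $e$ inserted on $s$ wires. Cutting these wires and using $e^2=e$, we see that each is the closure of $eDe$ for an open network $D$.

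*Their algebra.* Assign $V^{\otimes a}$ to each source kind with $a$ ports, and $(V^*)^{\otimes a}$ to each sink kind with $a$ ports. Let $\mathcal O$ be the symmetric algebra on the direct sum of the duals of these spaces. It is graded by the numbers of nodes of each kind.

Place the generic tensor of its kind at every node and contract along the wires. An open network then defines an $\mathcal O$-linear $\mathfrak g$-endomorphism of $\mathcal O\otimes V^{\otimes s}$, and this assignment respects composition.

Fix a multidegree. The corresponding component of $\mathcal O$ is a tensor product of copies of $V$ and $V^*$, modulo permutations of nodes of the same kind. In characteristic zero this quotient commutes with taking $\mathfrak g$-invariants. If the numbers of in-ports and out-ports differ, there are no endomorphisms of this multidegree, since the identity matrix acts by a nonzero scalar. Otherwise Fact 1 identifies the space of these endomorphisms with
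$$\mathbb C[S_{N+s}]\big/\big(I_{\ell+1}(N+s)+\mathrm{Iso}\big).$$
Hence the combinations of elements $eDe$, modulo these relations, form exactly the graded algebra
$$\mathcal E=\mathrm{End}_{\mathcal O,\mathfrak g}(\mathcal O\otimes K).$$
Its component of degree zero is $\mathbb Ce$.

*Finite generation.* The algebra $\mathcal O$ is a finite module over a polynomial ring, so $\mathcal O\otimes K$ is Noetherian. The sum of the images of all elements of $\mathcal E$ of positive degree is therefore the sum of the images of finitely many homogeneous ones, $f_1,\dots,f_q$.

Let $f\in\mathcal E$ be homogeneous of positive degree. It maps $K$ into the image of
$$(f_i)_i:\ \bigoplus_i\mathcal O_{\deg f-\deg f_i}\otimes K\longrightarrow\mathcal O_{\deg f}\otimes K.$$
Since $K$ is projective, $f|_K$ lifts through this map. Extending the lift $\mathcal O$-linearly gives $f=\sum_if_ig_i$, with $g_i\in\mathcal E$ of smaller degree. By induction the $f_i$ generate $\mathcal E$.

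*Cutwidth.* Represent each $f_i$ by a fixed combination of open networks, and let $c$ bound the total number of node ports in any of them. Modulo the relations, the closure of $eDe$ is a combination of cyclic chains of these pieces, with consecutive pieces joined by $s$ strands.

Order the nodes piece by piece. A wire crossing a gap either has an endpoint in the current piece, or passes through the junction before that piece, or passes through the junction closing the cycle. The cutwidth is thus at most $c+2s$. Take $t_\ell=\max(t_{\ell-1},c+2s)$. ∎

*Proof of Lemma 7.* Choose $k$ with $k!>(\dim A)^{2k}$. Then some block $\lambda$ of $\mathbb C[S_k]$ annihilates $A^{\otimes k}$. Let $\chi^\lambda$ be its character.

Let $\alpha(z_1,\dots,z_k)$ be a bag over $[n]$ and $k$ extra symbols. Its image under $\varphi$ has $k$ extra tensor factors. Substituting constants for the $z_i$ multiplies these factors into the corresponding places. Consequently, for all $v\in[n]^k$,
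$$\sum_{\sigma\in S_k}\chi^\lambda(\sigma)\,Z\big(\alpha(v_{\sigma(1)},\dots,v_{\sigma(k)})\big)=0.\tag{2}$$

Call a constant a *hub* of $G$ if it occurs at least $k-1$ times. Suppose there are $k$ hubs $v_1<\dots<v_k$. Form $\alpha$ by replacing $k-i$ occurrences of $v_i$ by $z_i$, for each $i$. In (2), the identity permutation gives $Z(G)$ with a nonzero coefficient. By the rearrangement inequality, every other term has a strictly larger sum of all arguments of all atoms. This sum is bounded. Repeating the step, we may assume that $G$ has fewer than $k$ hubs.

Number the hubs, and set aside the isolated constants and the atoms that mention only hubs. Make every other atom a source. Its kind records its predicate and which hubs occupy which places, and its remaining places are its ports. Make every other constant a sink, with one port for each occurrence. The set of possible kinds is finite and does not depend on $G$.

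Every network on this list of nodes defines a bag over $[n]$ with as many atoms as $G$. Regarded as a function of networks, $Z$ vanishes on $\mathrm{Iso}$. Applying (2) with one variable on each of $k$ chosen wires shows that $Z$ also vanishes on the ideal generated by the block $\lambda$, and hence on $I_k(N)$.

By Lemma 8, we may therefore replace $G$ by a combination of bags whose networks have cutwidth at most $t_{k-1}$. List the atoms that mention only hubs first, and then the remaining atoms in the order of the network. A live constant is a hub, or occurs in the current atom, or has a wire passing over that atom. The width is therefore at most $k+m+t_{k-1}$. ∎
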